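# Maximum Singularity Degree, Symmetric Cones, and the Rigidity of Face Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum singularity degree (MSD) of a conic system is the length of its longest facial reduction (FR) sequences. For reducing a face to the origin, it equals the support size in linear programming and the rank in semidefinite programming (SDP). In both cases it satisfies an inclusion–exclusion identity. We prove that a closed pointed convex cone of finite dimension satisfies this identity, or equivalently has a modular face lattice, if and only if it is a direct sum of symmetric cones and strictly convex cones. No symmetry, smoothness or self-duality is assumed.

We then prove that, for every convex body of dimension at least two, the cone of its Shor relaxation is determined among closed pointed cones by its abstract face lattice. Consequently, every spectrahedral convex body of dimension at least two can be recovered from the partially ordered set of faces visited by the FR sequences of a suitable SDP. It also follows that some closed semialgebraic convex cone does not have the face lattice of any closed semidefinitely representable cone.

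**Key Words:** facial reduction, maximum singularity degree, face lattice, symmetric cone, Shor relaxation, spectrahedral shadow

## 1 Introduction

Consider a feasible set $F$ obtained by intersecting a convex cone $\mathcal K$ with an affine subspace. When $F$ misses the interior of $\mathcal K$, the facial reduction algorithm of Borwein and Wolkowicz [7] descends through faces of $\mathcal K$ until strict feasibility holds. The length of a shortest descent is the singularity degree, which controls error bounds [21]. The length of a longest one is the *maximum singularity degree (MSD)*.

Hu [10] shows that in linear programming (LP) every FR sequence made of minimal steps is a longest one. For SDP this fails, and computing MSD is NP-hard. These results concern the partially ordered set of faces that FR sequences can visit, which we call the *FR lattice*. For LP it is a finite combinatorial object. We ask how much it remembers when the cone is not polyhedral, and find that it can remember the entire cone.

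We first consider the cones themselves. On a symmetric cone, the longest descent from a face to the origin has length equal to the rank of the face [11], and rank satisfies inclusion–exclusion. For a general cone, this identity says that the face lattice is modular. The study of such cones goes back to Barker [3, 4].

The closest earlier result is due to Labardini-Fragoso, Neumann-Coto and Takane [13]. They consider a convex body that is not strictly convex and has an irreducible modular face lattice. They show that either it has dimension 8, 14 or 26, or it admits a face-preserving homeomorphism to a section of a cone of Hermitian matrices. We settle the exceptional dimensions and replace the homeomorphism by a linear isomorphism. To our knowledge the resulting classification is new, although we claim no novelty for the real symmetric matrices taken alone. Other characterizations of symmetric cones, such as those in [5, 8], assume a large automorphism group. Here the group is constructed from the lattice.

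We then consider arbitrary convex bodies. Every polytope with algebraic vertices is a face of a polytope that is determined, up to projective equivalence, by its face lattice [1]. For semidefinite representations, long chains of faces and neighborliness restrict the size of the blocks [19], while the set of facial dimensions of a spectrahedron can be prescribed freely [18]. Scheiderer [20] proves that some convex semialgebraic sets have no semidefinite representation of any size. We show that, for closed cones, the face lattice alone can force this.

The paper makes the following contributions. Unless stated otherwise, all cones are closed, pointed, convex and finite-dimensional.

- A classification of the cones on which MSD satisfies inclusion–exclusion (Theorem 3.1).
- A proof that the face lattice determines the Shor cone of every convex body of dimension at least two (Theorem 4.1).
- A semialgebraic cone whose face lattice is not that of any closed semidefinitely representable cone (Corollary 4.2).
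- An encoding of spectrahedral convex bodies in the FR lattices of SDPs (Corollary 4.3).

Three ideas in the proofs have precedents. Projecting away from the span of a subgeometry is standard in characterizations of Veronese varieties [12, 15]. Using closedness to make lattice operations continuous follows [13]. The inner product in Section 3.4 adapts an argument of Müller and Ududec [16].

Section 2 introduces the FR lattice and a criterion for a map to be quadratic. In Section 3.1 we state the classification, and in Sections 3.2–3.4 we prove it. Section 4.1 describes the faces of a Shor cone, Sections 4.2 and 4.3 prove its rigidity, and Section 4.4 gives the consequences for SDP.

## 2 Notation and Preliminaries

A cone $\mathcal K$ is regarded as a subset of its linear span $\mathcal V$. Its nonempty faces form the *face lattice*, with meet $G\cap H$ and join $G\vee H$. We write $\operatorname{lin}G$ for the span of $G$, and $\operatorname{face}(v)$ for the smallest face containing $v$. An *extreme vector* is a nonzero vector on an extreme ray.

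A cone is *strictly convex* if all its proper nonzero faces are rays. It is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. A *spectrahedral shadow* is a linear image of a spectrahedron. We use the following standard facts without further mention.

**Fact 2.1.** *For a face $G$ of $\mathcal K$ and $u,v\in\mathcal K$, we have*
$$\mathcal K\cap\operatorname{lin}G=G,\qquad \operatorname{face}(u+v)=\operatorname{face}(u)\vee\operatorname{face}(v).$$
*Every face is the sum of its extreme rays. Any three distinct extreme rays are linearly independent. Every maximal proper face is exposed.*

Let $F=\mathcal K\cap\mathcal L\neq\emptyset$, where $\mathcal L$ is an affine subspace, and let $\mathcal L^\perp$ be the set of vectors orthogonal to all points of $\mathcal L$. An *FR step* replaces a face $G$ by $G\cap W^\perp$ for some $W\in(G^*\setminus G^\perp)\cap\mathcal L^\perp$. An *FR sequence* starts at $\mathcal K$ and takes FR steps until none is available. Its largest possible length is $\operatorname{MSD}(F)$.

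Let $\Lambda(F)$ be the set of all faces that occur in FR sequences, ordered by inclusion. Its maximal proper members are called *coatoms*. The *exposing cone* of $F$ is
$$D(F):=\mathcal K^*\cap\mathcal L^\perp .$$

**Lemma 2.1.**

1. *$\Lambda(F)$ is a lattice, and $\operatorname{MSD}(F)$ is the length of its longest chain.*
2. *Suppose that every face of $\mathcal K^*$ is exposed, as holds for SDP. Then $G\mapsto\mathcal K\cap G^\perp$ is an order-reversing isomorphism from the face lattice of $D(F)$ onto the set of intersections of coatoms of $\Lambda(F)$. In particular, $\Lambda(F)$ determines the face lattice of $D(F)$.*

*Proof.* Let $G,H\in\Lambda(F)$. As in [10], start from $H$, apply the exposing vectors that lead to $G$, and discard the steps that change nothing. This reaches $G\cap H$. Thus $\Lambda(F)$ is closed under intersection, and since it has finite length and a largest element, it is a lattice. If $G$ is maximal among the members properly contained in $H$, the procedure takes exactly one step. Hence maximal chains are FR sequences, which proves the first part.

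For the second part, each face $G_2$ of $D(F)$ equals $D(F)\cap v^\perp$ for some $v\in\mathcal K$. If $\mathcal K\cap G_1^\perp\supseteq\mathcal K\cap G_2^\perp$, then $v\perp G_1$, so $G_1\subseteq G_2$. The map is therefore an order-reversing embedding. Its image consists of the faces reached in at most one step.

Every proper member of $\Lambda(F)$ lies in a face reached in one step. So the coatoms are exactly the images of the extreme rays of $D(F)$. The claim follows because each face is the sum of its extreme rays. □

When $\mathcal L=\{0\}$, every face occurs in an FR sequence. For a face $G$ we write
$$\operatorname{MSD}(G):=\operatorname{MSD}(G\cap\{0\}),$$
where $G$ is taken as the cone of the system. This is the length of the longest chain of faces from $G$ to $\{0\}$.

Both main theorems use the next lemma.

**Lemma 2.2.** *Let $O$ be a nonempty open convex subset of a finite-dimensional real space $E$. Let $e:O\to\mathcal V$ and $u:E\setminus\{0\}\to\mathcal V$ satisfy the following for every $d\neq0$.*

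1. *Modulo $\mathbb Ru(d)$, the map $e$ is affine on each segment in $O$ parallel to $d$.*
2. *We can write $d=d_1+d_2$ with $d_1,d_2\neq0$ and $u(d),u(d_1),u(d_2)$ linearly independent.*

*Then $e$ is a polynomial map of degree at most two.*

*Proof.* Fix $d$ and $x\in O$. Choose a linear functional $\ell$ with $\ell(u(d))=1$ and $\ell(u(d_1))=\ell(u(d_2))=0$. Near the origin, $\ell(e(x+s_1d_1+s_2d_2))$ is affine in each of $s_1$ and $s_2$. Hence $\ell(e(x+sd))$ has degree at most two for small $s$. The map $e-\ell(e)u(d)$ is affine in the direction $d$. So on every segment $e$ is locally, and hence globally, a polynomial of degree at most two.

On an open box in $O$, Lagrange interpolation in each coordinate shows that $e$ is a polynomial. Its degree is at most two, since this holds on every segment. The polynomial agrees with $e$ along each segment that starts in the box, and hence on all of $O$. □

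## 3 Maximum Singularity Degree and Symmetric Cones

### 3.1 The Classification

**Theorem 3.1.** *For a closed pointed convex cone $\mathcal K$ of finite dimension, the following are equivalent.*

1. *For all faces $G$ and $H$,*
$$\operatorname{MSD}(G)+\operatorname{MSD}(H)=\operatorname{MSD}(G\cap H)+\operatorname{MSD}(G\vee H).\tag{1}$$
2. *The face lattice is modular, that is, $(G_1\vee G_2)\cap H=G_1\vee(G_2\cap H)$ whenever $G_1\subseteq H$.*
3. *$\mathcal K$ is a direct sum of cones, each of which is strictly convex or symmetric.*

The equivalence of the first two statements holds for the height function of any lattice of finite length [6].

The irreducible symmetric cones are the ray, the Lorentz cones, the positive semidefinite Hermitian matrices of order $r\ge3$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$, and those of order three over the octonions [8]. The face lattices of the matrix cones are the corresponding projective geometries. These lattices are modular, as are lattices of length at most two and products of modular lattices. So the third statement implies the second.

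For the converse, assume that the face lattice of $\mathcal K$ is modular. We begin by turning the modular law into a linear statement.

**Lemma 3.1.** *Let $H$ be a face, and let $a_1,a_2\in\mathcal K$ satisfy $\operatorname{face}(a_i)\cap H=\{0\}$ for $i=1,2$. If $a_1-a_2\in\operatorname{lin}H$, then $a_1=a_2$.*

*Proof.* Write $a_1-a_2=b_1-b_2$ with $b_1,b_2\in H$. Fix a linear functional that is positive on $\mathcal K\setminus\{0\}$. Since $H$ is closed, we can choose the representation that minimizes its value at $b_2$. Then
$$\operatorname{face}(b_1)\cap\operatorname{face}(b_2)=\{0\},$$
because a small multiple of a common nonzero element could be subtracted from both.

From $a_1+b_2=a_2+b_1$ we get
$$\operatorname{face}(b_2)\vee\operatorname{face}(a_1)=\operatorname{face}(b_1)\vee\operatorname{face}(a_2).$$
Intersecting with $H$ and applying the modular law gives $\operatorname{face}(b_2)=\operatorname{face}(b_1)$. Hence $b_1=b_2=0$. □

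A modular lattice of finite length in which every element is a join of atoms is a product of irreducible projective geometries [6]. Let $\mathcal K_1,\dots,\mathcal K_s$ be the faces corresponding to the factors. Every extreme ray lies in one of them, so their sum is $\mathcal K$. Each meets the join of the others in $\{0\}$, so the sum is direct by Lemma 3.1. Factors with MSD at most two are strictly convex.

We may therefore assume that the face lattice is an irreducible projective geometry and that $r:=\operatorname{MSD}(\mathcal K)\geq3$. We must show that $\mathcal K$ is symmetric.

In the rest of Section 3, we call $\operatorname{MSD}(G)$ the *rank* of $G$. Faces of rank $1$, $2$, $3$ and $r-1$ are *points*, *lines*, *planes* and *hyperplanes*. They have the usual incidence properties:

- Two distinct points lie on a unique line, and each line has at least three points.
- Two distinct lines in a plane meet in a point.
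- A line that is not contained in a hyperplane meets it in a point.
- If a point $p$ is not contained in a face $G$, then some hyperplane contains $G$ and not $p$.

### 3.2 Projecting from a Hyperplane

Fix a hyperplane $H$ and a functional $h\in\mathcal K^*$ that exposes it. Put $U:=\operatorname{lin}H$, and let $\pi:\mathcal V\to\mathcal V/U$ be the quotient map.

Each point outside $H$ contains a unique vector $e$ with $h(e)=1$. By Lemma 3.1, $\pi$ is injective on these vectors. Let $\Omega$ be the set of their images, and let $e(x)$ be the vector with image $x\in\Omega$. We identify $x$ with the corresponding point. For a face $G$, put
$$\Omega_G:=\{x\in\Omega\mid e(x)\in G\}.$$

**Lemma 3.2.** *Let $A\not\subseteq H$ be a line, and let $p:=A\cap H$. Then $\operatorname{lin}A\cap U=\operatorname{lin}p$, and $\Omega_A$ is convex and relatively open.*

*Proof.* Suppose that $\tau\in(\operatorname{lin}A\cap U)\setminus\operatorname{lin}p$. Then $\pm\tau\notin A$, because $A\cap U=p$. So for $v\in\operatorname{ri}A$, the set $(v+\mathbb R\tau)\cap A$ is a segment with distinct endpoints $a_1,a_2$. They lie on the relative boundary of $A$ and satisfy $h(a_i)=h(v)>0$. They are therefore extreme vectors outside $H$. Since $a_1-a_2\in U$, this contradicts Lemma 3.1.

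Next let $u$ generate $p$. For $x\in\Omega_A$ we have $e(x)+u\in\operatorname{ri}A$. Conversely, let $v\in\operatorname{ri}A$ with $h(v)=1$. Moving from $v$ in the direction $-u$ reaches the relative boundary of $A$ at some $e(x)$. Thus $\Omega_A=\pi(\operatorname{ri}A\cap\{h=1\})$, which is convex and relatively open. □

It follows that every $\Omega_G$ is convex and that its segments can be prolonged at both ends. So every $\Omega_G$ is relatively open.

For a line $A\not\subseteq H$, let $T_A$ be the direction space of the affine hull of $\Omega_A$. Since two distinct lines share at most one point, we have
$$A\neq M,\quad \Omega_A\cap\Omega_M\neq\emptyset\quad\Longrightarrow\quad T_A\cap T_M=\{0\}.\tag{2}$$
Also $\Omega_A\neq\Omega$. To see this, join a point of $\Omega_A$ to a point of $H$ other than $A\cap H$, and take a third point on that line.

**Lemma 3.3.** *For each line $A\not\subseteq H$, the set $\Omega_A$ is an affine subspace, and $T_A$ depends only on the point $A\cap H$.*

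*Proof.* Let $p:=A\cap H$ and $x\in\Omega\setminus\Omega_A$. Let $A'$ be the line through $x$ and $p$, and let $\Pi$ be the plane $A\vee A'$. Every line $M\neq A'$ through $x$ in $\Pi$ meets $A$ in a point of $\Omega_A$. By (2), each such line satisfies $T_M\cap T_A=\{0\}$.

Take $0\neq t\in T_A$. For small $\delta>0$ we have $x+\delta t\in\Omega_\Pi$. The line joining this point to $x$ has $t$ as a direction, so it must be $A'$. Hence $T_A\subseteq T_{A'}$, and by symmetry $T_A=T_{A'}$.

Moreover, $x$ is not in the affine hull of $\Omega_A$. Otherwise, a line joining $x$ to a point of $\Omega_A$ would violate (2).

Now let $y$ be any point of that affine hull. Let $M$ join $x$ to $x+\delta(y-x)\in\Omega_\Pi$, with $\delta>0$ small. Since $y-x\notin T_A=T_{A'}$, we have $M\neq A'$. So $M$ meets $A$ at some $y'\in\Omega_A$. Then $y-y'\in T_M\cap T_A=\{0\}$, and $y\in\Omega_A$. □

**Lemma 3.4.** *Let $e_0\notin H$ be an extreme vector, and scale $h$ so that $h(e_0)=1$. There are a decomposition $\mathcal V=\mathbb Re_0\oplus Z\oplus U$, with coordinates $(t,z,w)$ in which $t=h$, and a homogeneous quadratic map $Q:Z\to H$ such that:*

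1. *The extreme vectors outside $H$ are the positive multiples of $(1,z,Q(z))$ for $z\in Z$.*
2. *Every element of $\mathcal K\setminus H$ is the sum of such a vector and an element of $H$.*

*Proof.* By Lemma 3.3, $\Omega$ is an affine space. Make it a vector space by taking $\pi e_0$ as the origin. For a point $p\subseteq H$, write $T_p$ for the common direction space of the lines through $p$ that are not contained in $H$. Every $d\neq0$ lies in exactly one $T_p$. Let $u(d)$ generate that point $p$.

The set $x+\mathbb Rd$ lies in $\Omega_A$, where $A$ joins $x$ to $p$. The map $\pi e$ is affine, and $\operatorname{lin}A\cap U=\mathbb Ru(d)$ by Lemma 3.2. This gives the first hypothesis of Lemma 2.2. For the second, choose $d_1\notin T_p$ and put $d_2:=d-d_1$. The vectors $d,d_1,d_2$ lie in three different direction spaces, so their images under $u$ generate distinct extreme rays.

Hence $e(x)=e_0+Lx+Q(x)$, with $L$ linear and $Q$ homogeneous quadratic. For $d\ne0$,
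$$2Q(d)=e(d)+e(-d)-2e_0=\lambda u(d)$$
for some $\lambda$. Since $e_0$ is extreme, $\lambda>0$. So $Q$ takes values in $H$.

It follows that $\pi L$ is the identity on the direction space of $\Omega$, and that $hL=0$. Put $Z:=\operatorname{Im}L$ and identify $x$ with $Lx$. As the extreme vectors span $\mathcal V$, we obtain the decomposition and the first statement. The second follows from the identity
$$\sum_i\alpha_ie(x_i)=e(\bar x)+\sum_i\alpha_iQ(x_i-\bar x),$$
where the $\alpha_i\geq0$ sum to one and $\bar x=\sum_i\alpha_ix_i$. □

### 3.3 Homogeneity

Write $Q(\cdot,\cdot)$ for the symmetric bilinear map with $Q(z,z)=Q(z)$. For $s\neq0$ and $a\in Z$, define
$$g_{s,a}(t,z,w):=\big(s^2t,\ sz+s^2ta,\ w+2sQ(z,a)+s^2tQ(a)\big).\tag{3}$$
This invertible linear map fixes $U$ pointwise and sends $e(x)$ to $s^2e(x/s+a)$. It permutes the extreme rays, so it is an automorphism of $\mathcal K$. The maps (3) carry any extreme vector outside $H$ to any other, and they exist for every hyperplane $H$.

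Call an ordered $r$-tuple of extreme vectors a *basis* if its sum is in the interior of $\mathcal K$.

**Lemma 3.5.**

1. *If $\operatorname{face}(v)$ has rank $k\geq1$, then $v$ is a sum of $k$ extreme vectors. The first can be chosen on any extreme ray of $\operatorname{face}(v)$.*
2. *The automorphisms of $\mathcal K$ act transitively on bases, and hence on the interior of $\mathcal K$.*

*Proof.* Let $e$ be an extreme vector of $\operatorname{face}(v)$, and take the largest $s$ with $v-se\in\mathcal K$. Then $s>0$. The face of $v-se$ does not contain $e$, and its join with the ray of $e$ is $\operatorname{face}(v)$. By (1), it has rank $k-1$. Induction proves the first part.

For the second part, suppose that two bases $(e_i)$ and $(f_i)$ agree in the first $j-1$ places. The face $G$ generated by these common vectors contains neither $e_j$ nor $f_j$. We claim that some hyperplane contains $G$ and avoids both.

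If $f_j\in G\vee\operatorname{face}(e_j)$, then any hyperplane containing $G$ and avoiding $e_j$ also avoids $f_j$. Otherwise, let $p$ be a third point on the line through $e_j$ and $f_j$. Then $G\vee p$ contains neither vector, and the previous case applies with $G\vee p$ in place of $G$.

A map (3) for this hyperplane fixes $e_1,\dots,e_{j-1}$ and sends $e_j$ to $f_j$. Repeating this for $j=1,\dots,r$ finishes the proof. □

### 3.4 Self-Duality

*Proof of Theorem 3.1.* By Lemma 3.5, it remains to show that $\mathcal K$ is self-dual. Fix an interior point $c$, and call a basis with sum $c$ a *frame*. The group $\Gamma$ of automorphisms fixing $c$ is compact, since it is closed and preserves the convex body $\mathcal K\cap(c-\mathcal K)$. By Lemma 3.5, it acts transitively on frames.

Choose a $\Gamma$-invariant inner product. A permutation of a frame is a frame. So there are constants $\alpha>\beta$ such that every frame satisfies $\langle e_i,e_i\rangle=\alpha$ and $\langle e_i,e_j\rangle=\beta$ for $i\neq j$. The functional $\tau(v):=r\langle c,v\rangle/\langle c,c\rangle$ equals one on every frame vector. Define
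$$[u,v]:=\langle u,v\rangle-\beta\,\tau(u)\tau(v).$$
This form is $\Gamma$-invariant and positive definite on $\ker\tau$. The vector $c$ is orthogonal to $\ker\tau$, and $[c,c]=r(\alpha-\beta)>0$. So the form is an inner product, and it makes every frame orthogonal. We take $\mathcal K^*$ with respect to it.

Let $e_1$ be the first vector of a frame. Then $H:=\operatorname{face}(c-e_1)$ is a hyperplane. By Lemma 3.5, each extreme ray of $H$ occurs in a frame that begins with $e_1$. Hence $e_1$ is orthogonal to $U=\operatorname{lin}H$.

Apply Lemma 3.4 with $e_0=e_1$. The map $g_{-1,0}$ fixes $e_1$ and $U$, so it belongs to $\Gamma$. It acts as $-1$ on $Z$, so $e_1$ is also orthogonal to $Z$. Therefore $[e_1,\cdot]$ is a positive multiple of $h$, and $e_1\in\mathcal K^*$. Every extreme ray contains the first vector of a frame, so $\mathcal K\subseteq\mathcal K^*$.

Now let $v$ be a boundary point of $\mathcal K$, and let $H$ be a hyperplane containing it. By Lemma 3.4, $c=e_1+w$ with $e_1$ extreme and $w\in H$. By (1), $\operatorname{face}(w)=H$. So $e_1$ begins a frame, and $[e_1,v]=0$ by the preceding argument. Thus no boundary point of $\mathcal K$ is in the interior of $\mathcal K^*$. A segment from $c$ to a point of $\mathcal K^*\setminus\mathcal K$ would contain such a point. Hence $\mathcal K^*=\mathcal K$. □

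**Corollary 3.1.**

1. *If a cone has the face lattice of an irreducible symmetric cone of rank at least three, then it is linearly isomorphic to that cone.*
2. *If the FR lattice of a feasible SDP is modular, then its exposing cone is a direct sum of symmetric cones and strictly convex cones.*

*Proof.* The first part follows because the projective geometries listed after Theorem 3.1 are pairwise non-isomorphic. For the second, the meets of coatoms in a modular lattice of finite length form an interval [6], and hence a modular lattice. Apply Lemma 2.1 and Theorem 3.1. □

Modularity is stronger than the property that all maximal chains have equal length. Every polyhedral cone has the latter property, but only the simplicial ones satisfy (1). The next example shows that closedness is needed.

**Example 3.1.** The convex set $\{(X,z)\mid X\in\mathbb S^n_+,\ z\in\operatorname{Im}X\}$ has exactly one face for each subspace of $\mathbb R^n$. So it has the face lattice of $\mathbb S^n_+$. It is not closed, and it is not isomorphic to $\mathbb S^n_+$.

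## 4 Rigidity for Shor Relaxations

### 4.1 The Shor Cone and Its Faces

Let $B\subseteq\mathbb R^n$ be a *convex body*, meaning a compact convex set with nonempty interior, and assume $n\geq2$. Its *Shor cone* is
$$\mathcal S(B):=\left\{Y=\begin{bmatrix}t&z^T\\ z&X\end{bmatrix}\in\mathbb S^{n+1}_+\ \middle|\ z\in tB\right\}.$$
By the Schur complement, its extreme rays are generated by
$$Y_x:=\begin{bmatrix}1\\x\end{bmatrix}\begin{bmatrix}1\\x\end{bmatrix}^T\ (x\in B)\qquad\text{and}\qquad R_d:=\begin{bmatrix}0\\d\end{bmatrix}\begin{bmatrix}0\\d\end{bmatrix}^T\ (d\neq0).$$
We identify these rays with the subset $\mathcal P:=B\cup\mathbb P_\infty$ of real projective $n$-space, where $\mathbb P_\infty$ is the hyperplane at infinity. In this section, lines and planes are those of this projective space. A *chord* is the intersection of $B$ with a line that meets $\operatorname{int}B$.

For a projective subspace $A$, the matrices of $\mathcal S(B)$ with range in $A$ form a face $G_A$. Its extreme rays are the points of $\mathcal P\cap A$. For $A=\mathbb P_\infty$ we write $G_\infty$, which is isomorphic to $\mathbb S^n_+$.

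Minimal faces in an intersection of convex sets are intersections of minimal faces. So for $t>0$,
$$\operatorname{face}(Y)=\{Y'\in\mathcal S(B)\mid \operatorname{Im}Y'\subseteq\operatorname{Im}Y,\ z'\in t'\operatorname{face}_B(z/t)\}.\tag{4}$$
This gives the following properties of the lattice.

**Fact 4.1.**

1. *If a subset of $\mathcal P$ contains a point of $\operatorname{int}B$, then its join is $G_A$, where $A$ is its projective span.*
2. *For a line $L\subseteq\mathbb P_\infty$, every proper nonzero face of $G_L$ is a ray.*
3. *Let a line $A$ have chord $[x^-,x^+]$ and point at infinity $a$. The proper nonzero faces of $G_A$ are its extreme rays and the faces $x^-\vee a$ and $x^+\vee a$. Each of the last two has exactly two extreme rays.*
4. *For $x\in B$, we have $x\vee G_\infty=\mathcal S(B)$ if and only if $x\in\operatorname{int}B$.*

### 4.2 Recovering Continuity and Dimension

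Let $G\mapsto G'$ be an isomorphism from the face lattice of $\mathcal S(B)$ to that of a cone $\mathcal K'$, and let $\mathcal V'$ be the span of $\mathcal K'$. The isomorphism is not assumed to be continuous or to preserve dimensions. Fix a compact base of $\mathcal K'$. For $a\in\mathcal P$, let $\varepsilon(a)$ be the corresponding extreme point of the base.

**Lemma 4.1.** *Let $A$ be a line meeting $\operatorname{int}B$. Then $\varepsilon$ is continuous on the chord $A\cap B$, and $\dim G_A'=3$.*

*Proof.* Call the topology that $\varepsilon$ induces on $\mathcal P$ the *$\varepsilon$-topology*. A line $L\subseteq\mathbb P_\infty$ is $\varepsilon$-compact, since $\varepsilon(L)$ is the relative boundary of the base of $G'_L$.

*Perspectivities are continuous.* Take $p\in\operatorname{int}B\setminus A$. Let $\Pi$ be the plane through $p$ and $A$, and let $L:=\Pi\cap\mathbb P_\infty$. Define the injection $\rho:\mathcal P\cap A\to L$ by sending $x$ to the point at infinity of the line $px$.

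Given a sequence $x_k\in\mathcal P\cap A$, pass to a subsequence with $\varepsilon(x_k)\to v\in G'_A$ and $\varepsilon(\rho(x_k))\to\varepsilon(c)$, where $c\in L$. The vector
$$\varepsilon(x_k)+\varepsilon(p)+\varepsilon(\rho(x_k))$$
lies in the proper face $G'_{px_k}$ of $G'_\Pi$. Hence its limit is on the relative boundary of $G'_\Pi$. By Fact 4.1(1), all extreme rays of $\operatorname{face}(v)$ then correspond to points of the line $pc$. This line meets $A$ only once. So $v=\varepsilon(x)$ for some $x\in\mathcal P\cap A$ with $\rho(x)=c$.

Thus the graph of $\rho$ is $\varepsilon$-compact. It follows that $\mathcal P\cap A$ is $\varepsilon$-compact and that $\rho$ is an $\varepsilon$-homeomorphism onto its image. This holds for every such pair $(A,p)$.

*The two topologies agree on $L$.* Let $c\in L$, and let $N$ be an ordinary open neighborhood of $c$ in $L$. Choose a finite point $y\notin B$ on the line $pc$. Let $A_1\neq pc$ be a line in $\Pi$ through $y$. If $A_1$ is close enough to $pc$, then each line from $p$ to the compact set $L\setminus N$ meets $A_1$ near $p$, and hence in $\operatorname{int}B$.

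The image of $\mathcal P\cap A_1$ under perspectivity from $p$ is therefore an $\varepsilon$-compact set that contains $L\setminus N$ and avoids $c$. So $N$ is an $\varepsilon$-neighborhood of $c$. A continuous bijection from a compact space to a Hausdorff space is a homeomorphism, so the two topologies agree on $L$. Through $\rho$, they also agree on $\mathcal P\cap A$.

*The dimension is three.* The relative boundary of the base of $G'_A$ is a sphere. By Fact 4.1(3), removing two closed segments from it leaves the image of the open chord. So the sphere has an open subset homeomorphic to an interval, and it is a circle. □

### 4.3 The Rigidity Theorem

We use the following local form of the fundamental theorem of projective geometry [2].

**Fact 4.2.** *Let $O\subseteq\mathbb R^n$ be nonempty, open and convex, with $n\geq2$. Suppose that $\phi:O\to\mathbb R^n$ is injective and maps each segment onto a segment. Then $\phi(x)=T(x)/\delta(x)$, where $T$ and $\delta$ are affine and $\delta>0$ on $O$.*

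**Theorem 4.1.** *Let $B\subseteq\mathbb R^n$ be a convex body with $n\geq2$, and let $\mathcal K'$ be a closed pointed convex cone of any finite dimension. Every isomorphism from the face lattice of $\mathcal S(B)$ to that of $\mathcal K'$ is induced by a linear isomorphism from $\mathcal S(B)$ onto $\mathcal K'$.*

*Proof.* Put $U:=\operatorname{lin}G'_\infty$, and let $\pi:\mathcal V'\to\mathcal V'/U$ be the quotient map. Choose a nonzero $h\in(\mathcal K')^*$ that vanishes on $U$. By Fact 4.1(4), $h(\varepsilon(x))>0$ for $x\in\operatorname{int}B$.

Let a line $A$ have chord $[x^-,x^+]$ and point at infinity $a$. We claim that
$$\operatorname{lin}G'_A\cap U=\mathbb R\varepsilon(a).\tag{5}$$
If not, then by Lemma 4.1 this intersection has codimension one in $\operatorname{lin}G'_A$. For an interior point $x$ of the chord, we can then write
$$\varepsilon(x^+)+w_1=\lambda\varepsilon(x)+w_2\quad\text{with } w_1,w_2\in G'_\infty.$$
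Applying $h$ gives $\lambda\geq0$, and $\lambda\neq0$ because $\varepsilon(x^+)\notin U$. So $x^+\vee G_\infty$ contains $x$, which contradicts Fact 4.1(4). This proves (5).

For $x\in\operatorname{int}B$, define
$$\phi(x):=\pi\varepsilon(x)/h(\varepsilon(x)).$$
Three distinct extreme rays are linearly independent, so (5) shows that $\phi$ is injective. By (5) and Lemma 4.1, $\phi$ maps each open chord continuously into an affine line. Hence it maps segments onto segments.

In particular, an $n$-simplex in $\operatorname{int}B$ is mapped into the affine hull of the images of its vertices. Every other point of $\operatorname{int}B$ is collinear with two points of the simplex. So the whole image of $\phi$ has affine dimension at most $n$, and Fact 4.2 applies. Therefore we can choose positive multiples $e(x)$ of $\varepsilon(x)$ such that $\pi e(x)=T(x)$ is affine on $\operatorname{int}B$.

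Let $u(d)$ be the value of $\varepsilon$ at the point at infinity in direction $d$. By (5), $e$ is affine modulo $u(d)$ in that direction. Since $n\geq2$, the second hypothesis of Lemma 2.2 also holds. Hence $e$ has degree at most two. Equivalently, there is a linear map $\Psi:\mathbb S^{n+1}\to\mathcal V'$ with
$$\Psi(Y_x)=e(x)\quad\text{for all }x\in\operatorname{int}B.$$
We now check the remaining extreme rays.

- Let $d\neq0$ be small enough that $x\pm d\in\operatorname{int}B$ for some $x$. Then
$$2\Psi(R_d)=e(x+d)+e(x-d)-2e(x)=\lambda u(d)$$
for some $\lambda$. Since $e(x)$ is extreme, $\lambda>0$.
- Let $x$ be a boundary point of $B$, and approach it along a chord. By Lemma 4.1, $\Psi(Y_x)=\lambda\varepsilon(x)$ with $\lambda\geq0$. If $\lambda=0$, then $T(x)=0$. This would make $\phi$ constant on the open chord, so $\lambda>0$.

Thus $\Psi$ maps every extreme ray onto the corresponding one, and $\Psi(G)=G'$ for every face $G$.

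Finally, suppose that $\Psi(N)=0$ with $N\neq0$. For an interior point $Y$ of $\mathcal S(B)$, the set $Y+\mathbb RN$ meets a proper face $G$. Then $\Psi(Y)\in G'\neq\mathcal K'$. This is impossible, since $\Psi$ maps the interior of $\mathcal S(B)$ onto that of $\mathcal K'$. So $\Psi$ is injective. □

The theorem fails for $n=1$. In that case the base of $\mathcal S(B)$ is bounded by two segments and a conic arc, and the arc can be deformed without changing the lattice.

### 4.4 Consequences for Semidefinite Programming

The face lattice of the Shor cone is a complete affine invariant of $B$.

**Corollary 4.1.** *Let $B_1$ and $B_2$ be convex bodies of dimension at least two. Then $\mathcal S(B_1)$ and $\mathcal S(B_2)$ have isomorphic face lattices if and only if $B_1$ and $B_2$ are affinely equivalent.*

*Proof.* An affine equivalence acts on the Shor cones by congruence. For the converse, Theorem 4.1 gives a linear isomorphism $\Psi$, so the two bodies have the same dimension.

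A face that is neither a ray nor contained in $G_\infty$ contains some $Y_x+R_d$. By (4), it then contains the two-dimensional face generated by $R_d$ and an endpoint of $B\cap(x+\mathbb Rd)$. In contrast, $G_\infty$ has no two-dimensional face. Hence $\Psi$ preserves $G_\infty$.

The quotient of $\mathcal S(B_i)$ by $\operatorname{lin}G_\infty$ is the cone over $B_i$. So $\Psi$ induces a projective equivalence from $B_1$ to $B_2$. Two chords are parallel exactly when their faces share a ray of $G_\infty$. The equivalence therefore preserves parallelism, and it is affine. □

For $\sigma\geq\max_{x\in B}\|x\|^2$, the body $B$ is both the projection onto $z$ of the section $t=1$ of $\mathcal S(B)$, and its section by $t=1$, $X=\sigma I_n$. Consequently,
$$\mathcal S(B)\text{ is a spectrahedron, or a shadow, if and only if }B\text{ is.}\tag{6}$$

**Corollary 4.2.** *There is a closed semialgebraic convex cone whose face lattice is not isomorphic to that of any closed convex cone that is a spectrahedral shadow.*

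*Proof.* By [20], some semialgebraic convex body $B$ is not a spectrahedral shadow. Suppose that a closed shadow cone has the face lattice of $\mathcal S(B)$. After factoring out its lineality space, it is linearly isomorphic to $\mathcal S(B)$ by Theorem 4.1. This contradicts (6). □

We do not know whether a shadow that is not closed can have this lattice.

If the cone over $B$ is the hyperbolicity cone of $f(t,z)$, then $\mathcal S(B)$ is the hyperbolicity cone of $f(t,z)\det Y$. The preprint [17] constructs hyperbolicity cones that are not spectrahedral shadows. Granting that result, the cone in Corollary 4.2 can be taken to be a hyperbolicity cone.

We now return to FR sequences. Let
$$B=\Big\{x\in\mathbb R^n\ \Big|\ A_0+\sum_ix_iA_i\succeq0\Big\}$$
be a convex body with $n\geq2$ and $A_i\in\mathbb S^k$. Put $N:=n+1+k$, and define
$$\mathcal M:=\Big\{\operatorname{Diag}\big(Y,\ tA_0+\textstyle\sum_iz_iA_i\big)\ \Big|\ Y\in\mathbb S^{n+1}\Big\},\qquad F_B:=\mathbb S^N_+\cap\mathcal M^\perp.$$
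Then $F_B$ is an SDP with $\binom{n+2}{2}$ homogeneous equations, and its exposing cone is isomorphic to $\mathcal S(B)$.

**Corollary 4.3.** *Let $F$ be a feasible SDP of any order and any singularity degree. If $\Lambda(F)$ is isomorphic to $\Lambda(F_B)$, then $D(F)$ is linearly isomorphic to $\mathcal S(B)$. In particular, $\Lambda(F_B)$ determines $B$ up to affine equivalence. Moreover:*

1. *SDPs of order seven with six equations have continuum many non-isomorphic FR lattices. Some of these lattices do not occur for any SDP with algebraic data.*
2. *For infinitely many $m$, there is an SDP with $m$ equations such that every SDP with the same FR lattice has order $2^{m^{\Omega(1)}}$.*
3. *There is a conic system over a six-dimensional closed semialgebraic cone whose FR lattice does not occur for any SDP.*

*Proof.* The main assertions follow from Lemma 2.1, Theorem 4.1 and Corollary 4.1.

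For the first item, let $B$ range over convex quadrilaterals, so that $n=2$ and $k=4$. These form continuum many affine equivalence classes, while there are only countably many SDPs with algebraic data.

For the second, let $B$ be the correlation polytope on $q$ variables, so that $m=O(q^4)$. An SDP of order $N'$ with the FR lattice of $F_B$ gives a semidefinite lift of $B$ of order $N'$. By Lee, Raghavendra and Steurer [14], every such lift has order $2^{q^{\Omega(1)}}$.

For the third, let $B=\{x\in\mathbb R^2\mid x_1^4+x_2^4\leq1\}$, which is not a spectrahedron [9]. All faces of $B$ are exposed, so all faces of $\mathcal S(B)$ are exposed by (4). Thus Lemma 2.1 applies to the system $\mathcal S(B)^*\cap\{0\}$, whose exposing cone is $\mathcal S(B)$. By Theorem 4.1, an SDP with the same FR lattice would have an exposing cone isomorphic to $\mathcal S(B)$. Since exposing cones of SDPs are spectrahedra, this contradicts (6). □

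## References

[1] K. A. Adiprasito and A. Padrol, *A universality theorem for projectively unique polytopes and a conjecture of Shephard*, Israel Journal of Mathematics, 211 (2016).

[2] S. Artstein-Avidan, D. Florentin, and V. Milman, *Order isomorphisms on convex functions in windows*, in Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 2050, Springer, 2012.

[3] G. P. Barker, *The lattice of faces of a finite dimensional cone*, Linear Algebra and its Applications, 7 (1973).

[4] G. P. Barker, *Modular face lattices: low dimensional cases*, Rocky Mountain Journal of Mathematics, 11 (1981).

[5] H. Barnum and J. Hilgert, *Strongly symmetric spectral convex bodies are Jordan algebra state spaces*, arXiv preprint arXiv:1904.03753, (2019).

[6] G. Birkhoff, *Lattice Theory*, 3rd ed., American Mathematical Society, 1967.

[7] J. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, Journal of Mathematical Analysis and Applications, 83 (1981).

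[8] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[9] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Communications on Pure and Applied Mathematics, 60 (2007).

[10] H. Hu, *The maximum singularity degree for linear and semidefinite programming*, arXiv preprint arXiv:2402.11795, (2024, revised 2026).

[11] M. Ito and B. F. Lourenço, *A bound on the Carathéodory number*, Linear Algebra and its Applications, 532 (2017).

[12] O. Krauss, J. Schillewaert, and H. Van Maldeghem, *Veronesean representations of Moufang planes*, Michigan Mathematical Journal, 64 (2015).

[13] D. Labardini-Fragoso, M. Neumann-Coto, and M. Takane, *Cones and convex bodies with modular face lattices*, Proceedings of the American Mathematical Society, 140 (2012).

[14] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proceedings of the 47th ACM Symposium on Theory of Computing, 2015.

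[15] F. Mazzocca and N. Melone, *Caps and Veronese varieties in projective Galois spaces*, Discrete Mathematics, 48 (1984).

[16] M. P. Müller and C. Ududec, *Structure of reversible computation determines the self-duality of quantum theory*, Physical Review Letters, 108 (2012), 130401.

[17] OpenAI, *Hyperbolicity cones without semidefinite lifts*, preprint, github.com/openai/math, (2026).

[18] V. Roshchina and L. Tunçel, *Everything is possible: constructing spectrahedra with prescribed facial dimensions*, arXiv preprint, (2023).

[19] J. Saunderson, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM Journal on Optimization, 30 (2020).

[20] C. Scheiderer, *Spectrahedral shadows*, SIAM Journal on Applied Algebra and Geometry, 2 (2018).

[21] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM Journal on Optimization, 10 (2000).
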